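# The price of not knowing the dominated parts in multi-objective mixed-integer convex optimization

Claude

*Autonomous unpublished manuscript*

The Pareto front of a multiobjective mixed-integer convex problem can be approximated by solving weighted sum problems on its $q$ convex patches. We compare the number of problems an algorithm solves with $\mathrm{OPT}(\epsilon)$, the least number that certifies an error $\epsilon$ if the instance is known in advance. The number $d$ of objectives is fixed, all outcomes lie in the unit cube, and only the exact weighted sum solves are counted. For $d=2$, $q\ge3$ and small $\epsilon$, the best possible ratio is $\Theta(\log(1/\epsilon))$, independently of $q$. For every $d$ and $0<\eta\le 1/2$, we reach the error $\epsilon+\eta$ with $q\cdot\mathrm{OPT}(\epsilon)^{(\lfloor d/2\rfloor+1)/2}$ problems, up to a power of $\log(q/\eta)$. For sufficiently small errors, the factor $q$ is unavoidable for $d=3$. The exponent $3/2$ is unavoidable for $d=5$, already with three patches. In general, an exponent of order at least $\sqrt d$ is necessary. The lower bounds also hold for randomized algorithms.

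## 1 Introduction

We consider multiobjective mixed-integer convex (MOMIC) problems

$$\min\ f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t. } x\in\mathcal X_C\times\mathcal X_I$$

with convex objectives, a convex set $\mathcal X_C$ and $q$ integer assignments $\mathcal X_I=\{x_I^1,\dots,x_I^q\}$. Each assignment gives a convex *patch problem*

$$\min\ f(x,x_I^p)\quad\text{s.t. } x\in\mathcal X_C .$$

Only those parts of the patches that no other patch dominates belong to the Pareto front. An algorithm should spend little effort on the remaining parts, but it does not know where they are.

Cabrera-Guerrero et al. (2021) enclose each patch of a bicriteria problem between an inner and an outer approximation. Lammel et al. (2024) do this for any number of objectives, using weighted sums, and stop refining facets that are found to be dominated. Their convergence bounds are sums of bounds for the single patches, so they do not show what is saved by discarding facets. De Santis et al. (2020) and Eichfelder and Warnow (2024) discard integer assignments by means of bound sets. Warnow (2026) compares the quality guarantees that such methods deliver.

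For a single convex problem, worst-case convergence rates are well understood, see Rote (1992), Lammel (2023), Ararat et al. (2024) and Alshahrani (2026). Such rates do not distinguish easy from hard instances.

Fewer results compare an algorithm with the best possible effort on the same instance. The closest one is due to Daskalakis et al. (2016). For one convex bicriteria front, they show that the chord rule has the ratio $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ and that every algorithm has a ratio of $\Omega(\log\log(1/\epsilon))$. Diessel (2022) proves an instance-wise bound for bicriteria mixed-integer problems, with a hypervolume measure and mixed-integer subproblems. De Berg et al. (2026) obtain instance-optimal algorithms for Pareto fronts of imprecise planar points. We know of no such result for weighted sums on several patches.

In this article we ask how close an algorithm can come to a competitor who knows all patches and solves only the $\mathrm{OPT}(\epsilon)$ weighted sum problems needed to certify the error $\epsilon$. We assume that $d$ is fixed, that the outcomes lie in $[0,1]^d$ and that the weighted sum problems are solved exactly. The table summarizes the answers. Its upper bounds for $d\ge3$ refer to the error $\epsilon+\eta$, and a tilde hides powers of $\log(q/\eta)$. Its lower bounds hold on suitable instances, for sufficiently small target errors.

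| Objectives | Problems that suffice | Problems that can be necessary |
|---|---|---|
| $d=2$ | $O(\mathrm{OPT}\cdot\log(1/\epsilon))$ | $\Omega(\mathrm{OPT}\cdot\log(1/\epsilon))$ for every $q\ge3$ |
| $d=3$ | $\tilde O(q\cdot\mathrm{OPT})$ | $\Omega(q\cdot\mathrm{OPT})$ |
| $d=5$ | $\tilde O(q\cdot\mathrm{OPT}^{3/2})$ | $\tilde\Omega(\mathrm{OPT}^{3/2})$ with $q=3$ |
| any $d$ | $\tilde O(q\cdot\mathrm{OPT}^{(\lfloor d/2\rfloor+1)/2})$ | $\tilde\Omega(\mathrm{OPT}^{1+j/2})$ with $q=2j+1$, if $d\ge j(2j+3)$ |

The analysis also shows where the factor $q$ comes from. Suppose that a tricriteria front can be certified with $F$ inequalities and $V$ attainable points. Then $\tilde O(F+qV)$ problems suffice. The factor $q$ is thus not paid for the inequalities that prove parts to be dominated. It is paid for finding the patch that supplies a needed point.

## 2 Sandwich approximations and their certificates

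Throughout, $d\ge2$. Constants in $O(\cdot)$, and positive constants denoted by $c$, depend only on $d$. We write $e=(1,\dots,1)^T$ and $\Lambda=\{w\in\mathbb R^d_\ge: e^Tw=1\}$. The vertices of $\Lambda$ are the *unit weights*.

### 2.1 Inner and outer approximations

Let $Y_p=f(\mathcal X_C,x_I^p)$ be a nonempty compact subset of $[0,1]^d$. The set $P_p=Y_p+\mathbb R^d_\ge$ is convex. The *weighted sum problem* $(p,w)$, $w\in\Lambda$, returns a minimizer $z$ of $w^Ty$ over $Y_p$. Ties are broken by a fixed rule, which is part of the instance. An algorithm has no other access to the patches.

Let $Z_p$ be the set of points returned so far for patch $p$. We put

$$I_p=\operatorname{conv}Z_p+\mathbb R^d_\ge,\qquad O_p=\bigcap\{y: w^Ty\ge w^Tz\},$$

where the intersection runs over the solved problems $(p,w)$ with their solutions $z$. Then $I_p\subset P_p\subset O_p$. By separation,

$$y\in I_p\iff\text{for every }w\in\Lambda\text{ there is a }z\in Z_p\text{ with }w^Tz\le w^Ty.\tag{2.1}$$

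### 2.2 Measuring the approximation quality

Let $I=\bigcup_pI_p$ and $O=\bigcup_pO_p$. We use the epsilon indicator of the whole front,

$$\operatorname{gap}(I,O)=\inf\{\epsilon\ge0: O+\epsilon e\subset I\}.$$

It can be small although the approximations of single patches are poor. It is enough to control it on the unit cube.

**Lemma 2.1.** *Suppose that $n$ problems have been solved, including the unit weights on every patch, and that $(O\cap[0,1]^d)+\epsilon e\subset I$. Then $\operatorname{gap}(I,O)\le\epsilon$ can be reached with at most $2^dn$ problems in total.*

*Proof.* For $J\subset\{1,\dots,d\}$, let $w_J$ arise from $w$ by setting the entries outside $J$ to zero. For each solved $(p,w)$ and each $J$ with $w_J\ne0$, solve the problem $(p,w_J/\|w_J\|_1)$.

Let $y$ belong to the new set $O_p$, so that $y\ge0$. Put $u_i=\min\{y_i,1\}$ and $J=\{i:y_i\le1\}$. For every old weight $w$ of patch $p$,

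$$w^Tu=w_J^Ty+\|w-w_J\|_1\ge\min_{z\in Y_p}w_J^Tz+\|w-w_J\|_1\ge\min_{z\in Y_p}w^Tz .$$

Hence $u$ lies in the old set $O_p$ and in the cube. Thus $u+\epsilon e\in I$, and $y\geq u$ gives $y+\epsilon e\in I$. □

The condition on the cube cannot be weakened by a cleverer interpretation of the answers. Indeed, for $y\in O_p\cap[0,1]^d$, all answers are consistent with the patch $\operatorname{conv}(Y_p\cup\{y\})$.

### 2.3 Measuring the effort

**Definition 2.2.** *$\mathrm{OPT}(\epsilon)$ is the least number of weighted sum problems whose solutions give $\operatorname{gap}(I,O)\le\epsilon$.*

*An $\epsilon$-certificate consists, for each patch $p$, of $F_p$ inequalities $w^Ty\ge b$ with $w\in\Lambda$ that are valid for $P_p$, and of $V_p\ge0$ points of $Y_p$. The outer and inner approximations $O_p^*$ and $I_p^*$ that they define must satisfy*

$$\bigcup_pO_p^*+\epsilon e\subset\bigcup_pI_p^* .$$

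*We write $F=\sum_pF_p$ and $V=\sum_pV_p$.*

An optimal set of problems yields a certificate with $F,V\le\mathrm{OPT}(\epsilon)$. Each $O_p^*$ must be bounded from below, which requires all unit weights. Hence $\mathrm{OPT}(\epsilon)\ge dq$.

Discarding dominated facets is not enough to come close to $\mathrm{OPT}(\epsilon)$.

**Example 2.3.** Let $Y_1$ be the segment from $(0,1)$ to $(1,0)$. Let $Y_2$ be the convex hull of the arc $(\frac12+s+s^2,\frac12-s+s^2)$, $|s|\le\frac14$. The unit weights and $e/2$ on both patches give $\mathrm{OPT}(0)\le6$.

Consider a method that stops refining a facet only if its own gap is at most $\epsilon$, or if it lies in a cone $z+\mathbb R^2_\ge$ with $z$ in another patch. These are the two rules in the scheme of Lammel et al. (2024) with fake Pareto points. Take a facet of patch 2 with parameters $s_1<s_2$, and let $l=s_2-s_1$. Its gap is at least $l^2/2$, so the first rule needs $l\le\sqrt{2\epsilon}$. The second rule needs $l\le s_1^2+s_2^2\le1/8$. If the facet meets the range $|s|\le\epsilon^{1/4}$, this implies $l\le4\sqrt\epsilon+4l^2$, and so $l\le8\sqrt\epsilon$. For $\epsilon\le4^{-4}$, the method therefore creates at least $\epsilon^{-1/4}/4$ facets.

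## 3 Two patch approximation algorithms

### 3.1 Biobjective problems: bisecting the weights

Let $d=2$ and $w(\lambda)=(\lambda,1-\lambda)^T$. We combine the slope bisection rule (see Rote, 1992) with a global selection rule. A patch is refined only where it forms the boundary of $O$ and the gap of the whole front is too large.

**Algorithm 1** Biobjective patch approximation

**Require:** $0<\epsilon<1$

1. Solve $\lambda=0$ and $\lambda=1$ on every patch.
2. While $\operatorname{gap}(I,O)>\epsilon$:
   - Choose $y\in O$ with $y+\epsilon e\notin I$ and $y-te\notin O$ for all $t>0$. Choose $p$ with $y\in O_p$.
   - Choose $\lambda$ with $\psi(\lambda):=\min_{z\in Z_p}w(\lambda)^T(z-y)>\epsilon$.
   - Let $\lambda_1<\lambda<\lambda_2$ be the neighbouring parameters already solved on patch $p$. Solve $(\lambda_1+\lambda_2)/2$ on this patch.

The point $y$ is obtained from any point of $O$ with $y+\epsilon e\notin I$ by moving it in direction $-e$ to the boundary of $O$. The parameter $\lambda$ exists by (2.1). It has not been solved before, because $y\in O_p$ implies $\psi\le0$ at all solved parameters.

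### 3.2 General number of objectives: choosing the next weight

From now on, a *halfspace* is a set $\{y:w^Ty<b\}$ with $w\in\Lambda$. A point is *active* for patch $p$ if it lies in $O_p$. A halfspace is *active* for patch $p$ if it contains no point of $Z_p$. Inactive objects stay inactive. Points of $P_p$, and halfspaces that miss $Y_p$, are always active.

We will show that, if many active points lie in many active halfspaces, then one weighted sum problem makes many of the points or many of the halfspaces inactive. Put

$$k=\lfloor d/2\rfloor,\qquad\gamma=(k+1)/2 .$$

Let $X$ be a finite set of points and $H$ a finite family of halfspaces. They carry measures $\mu$ and $\nu$ with rational values. The *depth* of $x\in X$ is $\nu\{h\in H:x\in h\}$, and the depth of $h\in H$ is $\mu(X\cap h)$.

Points and halfspaces play symmetric roles. Write $y=\xi+te$ and $w=\omega+e/d$ with $\xi,\omega\perp e$. Then $w^Ty<b$ reads $t+\omega^T\xi-b<0$, which is symmetric in $(\xi,t)$ and $(\omega,-b)$.

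We use the following case of the shallow cutting theorem (Matoušek, 1992). *Given $N$ non-vertical hyperplanes in $\mathbb R^d$ and $4/N\le\lambda\le1$, the points below at most $\lambda N$ of them can be covered by $O(\lambda^{-k})$ possibly unbounded simplices, and the interior of each simplex meets at most $\lambda N/4$ of the hyperplanes.*

**Lemma 3.1.** *Let $\nu$ be a probability measure and $0<\lambda\le1$. The points of $X$ of depth at most $\lambda$ can be split into $O(\lambda^{-k})$ classes such that, for each class, the halfspaces containing some but not all of its points have measure at most $\lambda/4$. The same holds with points and halfspaces exchanged.*

*Proof.* Take $e$ as the vertical direction. Replace each halfspace by a large number of copies, proportional to its measure. Lower and perturb the copies slightly, so that their boundaries are in general position, avoid $X$, and define the same incidences. Apply the theorem. Each point of depth at most $\lambda$ can be moved into the interior of a simplex without changing its incidences. The points of one simplex form a class. The second statement follows by symmetry. □

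The next proof adapts the combination of a cutting and a dual cutting from the incidence bound of Chan and Har-Peled (2023).

**Lemma 3.2.** *Let $\mu,\nu$ be probability measures. Suppose that all points, or all halfspaces, have depth at least $\delta>0$. Then there are $A\subset X$ and $S\subset H$ such that every $h\in S$ contains $A$, and $\mu(A),\nu(S)\ge c\,\delta^\gamma$.*

*Proof.* By symmetry, assume that all points have depth at least $\delta$. For $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\delta$, let $X_\lambda$ be the set of points with depth in $(\lambda/2,\lambda]$. Since $\sum_\lambda(\delta/\lambda)^{1/2}<4$, some $\lambda$ satisfies $\mu(X_\lambda)\ge(\delta/\lambda)^{1/2}/4$. Moreover $(\delta/\lambda)^{1/2}\lambda^\gamma\ge\delta^\gamma$. It therefore suffices to achieve

$$\mu(A)\ge c\lambda^\gamma\mu(X_\lambda),\qquad\nu(S)\ge c\lambda^\gamma .$$

If $k=1$, apply Lemma 3.1 to $X_\lambda$ and let $A$ be the heaviest class. The halfspaces containing all of $A$ have measure at least $\lambda/2-\lambda/4$, as required.

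Let $k\ge2$ and $\rho=\sqrt\lambda$. Lemma 3.1 with the parameter $\rho$ gives a class $X'\subset X_\lambda$ with $\mu(X')\ge c\rho^k\mu(X_\lambda)$. The family $H'$ of halfspaces that meet $X'$ has $\nu(H')\le\lambda+\rho/4\le2\rho$. Let $\mu'$ be the normalized restriction of $\mu$ to $X'$. Then

$$\sum_{h\in H'}\nu(h)\mu'(h)\ge\rho^2/2,$$

and the terms with $\mu'(h)\le\rho/8$ contribute at most $\rho^2/4$. For $\sigma\in\{1,\frac12,\dots\}$ with $\sigma>\rho/8$, let $H_\sigma=\{h\in H':\sigma/2<\mu'(h)\le\sigma\}$. We have $\sum_\sigma\sigma\nu(H_\sigma)\ge\rho^2/4$ and $\sum_\sigma(\rho/\sigma)^{1/2}<10$. Hence some $\sigma$ satisfies

$$\sigma\nu(H_\sigma)\ge\tfrac1{40}\rho^2(\rho/\sigma)^{1/2}.$$

Apply the second statement of Lemma 3.1 to $H_\sigma$ and $\mu'$, with the parameter $\sigma$. The heaviest class $S$ has

$$\nu(S)\ge c\sigma^k\nu(H_\sigma)\ge c\sigma^{k-3/2}\rho^{5/2}\ge c\rho^{k+1}.$$

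The set $A$ of points of $X'$ that lie in all halfspaces of $S$ has $\mu'(A)\ge\sigma/4>\rho/32$. Thus $\mu(A)\ge c\rho^{k+1}\mu(X_\lambda)$. Since $\rho^{k+1}=\lambda^\gamma$, the claim follows. □

The weight is now chosen as a centerpoint, as in cutting plane methods (see Basu and Oertel, 2017).

**Lemma 3.3.** *Let every halfspace of $S$ contain $A$. There is a weight $\bar w$ such that, after solving $(p,\bar w)$, either all points of $A$ are inactive, or halfspaces of $S$ of measure at least $\nu(S)/(d+1)$ are inactive.*

*Proof.* The coefficient vectors $(w,b)$ of the halfspaces in $S$ lie in an affine space of dimension $d$. By the centerpoint theorem (Rado, 1946), their convex hull contains a point $(\bar w,\bar b)$ such that every affine half-space containing $(\bar w,\bar b)$ contains coefficient vectors of measure at least $\nu(S)/(d+1)$. By convexity, $\bar w\in\Lambda$ and $\bar w^Tx<\bar b$ for all $x\in A$.

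Let $z$ solve $(p,\bar w)$. If $\bar w^Tz\ge\bar b$, the new inequality removes $A$ from $O_p$. Otherwise $\{(w,b):w^Tz<b\}$ contains the centerpoint. Then $z$ lies in halfspaces of $S$ of measure at least $\nu(S)/(d+1)$. □

**Lemma 3.4.** *Let $|X|,|H|\le N$ with $N\ge2$, and let $0<\delta\le1$. Let $\mu$ and $\nu$ have total mass at most $1$, and let all their positive values be at least $1/N$. Each of the following states can be reached with $O(\delta^{-\gamma}\log N)$ problems on patch $p$.*

*(a) For every active $h\in H$, the active points in $h$ have $\mu$-measure at most $\delta$.*

*(b) For every active $x\in X$, the active halfspaces containing $x$ have $\nu$-measure at most $\delta$.*

*Proof.* (a) Let $H'$ be the family of active halfspaces that violate the condition. It never gains members. While $H'\ne\emptyset$, apply Lemma 3.2 to the uniform distribution on $H'$ and the normalized restriction of $\mu$ to the active points. Then solve the problem from Lemma 3.3. This multiplies $|H'|$ or the measure of the active points by at most $1-c\delta^\gamma$. After $O(\delta^{-\gamma}\log N)$ steps, one of the two quantities is zero.

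(b) Argue in the same way with the uniform distribution on the violating active points and the normalized restriction of $\nu$ to the active halfspaces. □

### 3.3 Algorithm scheme

Part (a) of Lemma 3.4 will imitate the inequalities of an unknown certificate, and part (b) its points. A single point does not suffice to bring a given $y$ into an inner approximation. We therefore give $y$ a list of tests and halve this list repeatedly, in the spirit of the halving arguments of query learning (Hegedüs, 1995).

Let $\epsilon\ge0$, $0<\eta\le1/2$ and $\tau=1/\lceil(3d+4)/\eta\rceil$. Define

$$G=[0,1]^d\cap\tau\mathbb Z^d,\qquad W=\Lambda\cap\tau\mathbb Z^d,\qquad T=\lfloor\log_2|W|\rfloor+1 .$$

Every weight is within $\ell_1$-distance $d\tau$ of $W$. Let $H_0$ consist of the halfspaces $\{y:w^Ty<b\}$ with $w\in W$ and $b\in[0,1]\cap\tau\mathbb Z$. The *tests* of $y\in G$ are the halfspaces

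$$h(y,w)=\{z:w^Tz<w^Ty+\epsilon+(2d+3)\tau\},\qquad w\in W,$$

regarded as a family indexed by $(y,w)$. Patch $p$ *covers* $y$ if all tests of $y$ are inactive for $p$. Let $U_p$ be the set of points of $G\cap O_p$ that no patch covers. These sets can only shrink.

**Algorithm 2** Multiobjective patch approximation

**Require:** $\epsilon\ge0$, $0<\eta\le1/2$

1. Solve the unit weights on every patch and set $B:=q$.
2. While $Q:=\{p:U_p\ne\emptyset\}$ is nonempty, perform the following *round*.
   - Let $\mu_p$ be the uniform distribution on $U_p$, and $\mu=|Q|^{-1}\sum_{p\in Q}\mu_p$. These measures stay fixed during the round.
   - *Cut.* For each $p\in Q$, apply Lemma 3.4(a) to $\mu_p$ and $H_0$ with $\delta_1=\frac14(|Q|/B)^{1/\gamma}$.
   - *Cover.* Repeat $T$ times, for each of the $q$ patches $p$: for every $y$ not covered by $p$, spread the mass $\mu(y)$ evenly over the tests of $y$ that are active for $p$. Apply Lemma 3.4(b) to the resulting measure $\nu_p$ and to $X=G$, with $\delta_2=\frac1{32T}(q/B)^{1/\gamma}$.
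   - If fewer than $|Q|/4$ of the sets $U_p$, $p\in Q$, have lost at least half of their points, set $B:=2B$.
3. Solve the additional problems of Lemma 2.1.

The algorithm is deterministic and knows nothing about the certificate. The sets in Lemma 3.2 can be found by a finite search. We do not try to make this work between the solver calls efficient.

## 4 Complexity of the algorithms

For two objectives, the bound holds patch by patch.

**Theorem 4.1.** *Let $d=2$ and $0<\epsilon<1$. For every $\epsilon$-certificate, Algorithm 1 solves at most $2+3F_p\lceil\log_2(1/\epsilon)\rceil$ problems on patch $p$. In particular, it reaches $\operatorname{gap}(I,O)\le\epsilon$ with at most $(1+3\lceil\log_2(1/\epsilon)\rceil)\,\mathrm{OPT}(\epsilon)$ problems.*

*Proof.* Consider an iteration on patch $p$. It bisects a dyadic interval $[\lambda_1,\lambda_2]$ of length $l$. The function $\psi$ is concave, with $\psi(\lambda)>\epsilon$ and $\psi(\lambda_1),\psi(\lambda_2)\le0$.

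We first show $l>\epsilon$. The function $\varphi(\cdot)=\min_{z\in Z_p}w(\cdot)^Tz$ is 1-Lipschitz, and $w(\cdot)^Ty$ is affine. Hence

$$w(\lambda)^Ty\ge\min\{\varphi(\lambda_1),\varphi(\lambda_2)\}\ge\varphi(\lambda)-l ,$$

which gives $l\ge\psi(\lambda)>\epsilon$. So only $\lceil\log_2(1/\epsilon)\rceil$ lengths occur.

For $t>0$, the point $y-te$ is not in $O$, and hence in no $I^*_{p'}$. Therefore $y-(\epsilon+t)e\notin O_p^*$. Letting $t\to0$, we find an inequality $w(\lambda^*)^Tu\ge b$ of the certificate for patch $p$ with $b\ge w(\lambda^*)^Ty-\epsilon$. It is valid for $Z_p$, so $\psi(\lambda^*)\ge-\epsilon$.

If $\lambda^*\ge\lambda_2+l$, concavity would give

$$\psi(\lambda^*)\le\psi(\lambda_2)+(\lambda^*-\lambda_2)\frac{\psi(\lambda_2)-\psi(\lambda)}{\lambda_2-\lambda}<-\epsilon .$$

The case $\lambda^*\le\lambda_1-l$ is excluded in the same way. Thus $\lambda^*\in(\lambda_1-l,\lambda_2+l)$. For given $\lambda^*$ and $l$, at most three dyadic intervals have this property, and each is bisected at most once. This proves the first claim. The second follows from $F\le\mathrm{OPT}(\epsilon)$ and $2q\le\mathrm{OPT}(\epsilon)$. □

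**Theorem 4.2.** *Let $d\ge2$, $\epsilon\ge0$, $0<\eta\le1/2$ and $L=\log_2(q/\eta)$. Suppose that the instance has an $\epsilon$-certificate with $F_p$ inequalities for patch $p$ and $V$ points in total. Then Algorithm 2 reaches $\operatorname{gap}(I,O)\le\epsilon+\eta$ with*

$$O\Big(\Big(\sum_{p=1}^qF_p^\gamma+qV^\gamma\Big)L^{\gamma+4}\Big)$$

*weighted sum problems. In particular, it needs $O(q\,\mathrm{OPT}(\epsilon)^\gamma L^{\gamma+4})$ problems. For $d=3$, it needs $O((F+qV)L^5)$ problems.*

The main step is that $B$ is doubled only when it is too small.

**Lemma 4.3.** *If $B\ge B^*:=2\sum_pF_p^\gamma+qV^\gamma$ at the start of a round, then $B$ is not doubled in this round.*

*Proof.* Call $y\in G$ *exterior* if $y+(2d+1)\tau e$ lies in no $O_p^*$, and *interior* otherwise.

*Exterior points.* Let $w^{*T}u\ge b^*$ be an inequality of the certificate for patch $p$. Choose $w\in W$ with $\|w-w^*\|_1\le d\tau$, and let $b$ be the largest multiple of $\tau$ with $b\le b^*-d\tau$. The halfspace $\{u:w^Tu<b\}$ misses $Y_p$, so it is always active for $p$. It contains every $y\in G$ with $w^{*T}y<b^*-(2d+1)\tau$. If such a $y$ exists, then $0<b\le1$, so the halfspace belongs to $H_0$.

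Hence all exterior points lie in at most $F_p$ halfspaces of $H_0$ that are always active for $p$. After the cut step, the exterior points remaining in $O_p$ have $\mu_p$-measure at most $F_p\delta_1$. This is at most $1/4$ if $F_p^\gamma\le B/|Q|$. Since $\sum_pF_p^\gamma\le B/2$, that condition holds for at least $|Q|/2$ patches in $Q$.

*Interior points.* For each interior point $y$, choose a patch $p(y)$ with $y+(\epsilon+(2d+1)\tau)e\in I^*_{p(y)}$. Round the $V_p$ certificate points of patch $p$ up to the grid $G$. The rounded points lie in $P_p$, so they are always active for $p$. By (2.1), every test of $y$ contains one of the rounded points of patch $p(y)$.

Consider one application of Lemma 3.4(b) to patch $p$. Afterwards, the active tests that contain a rounded point have $\nu_p$-measure at most $V_p\delta_2$. Call an interior point $y$ with $p(y)=p$ *slow* if more than half of its previously active tests are still active. A slow point contributes at least $\mu(y)/2$ to this measure. So the slow points have $\mu$-measure at most $2V_p\delta_2$.

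Summing over the patches and the $T$ repetitions, the points that are ever slow have $\mu$-measure at most $2VT\delta_2$. This is at most $1/16$ because $V\le(B/q)^{1/\gamma}$. Every other interior point $y$ ends with at most $2^{-T}|W|<1$ active tests for $p(y)$, and is covered. Since $\mu$ is the average of the $\mu_p$, the uncovered interior points have $\mu_p$-measure greater than $1/4$ for at most $|Q|/4$ patches.

Thus, for at least $|Q|/2-|Q|/4$ patches, the new set $U_p$ has $\mu_p$-measure at most $1/4+1/4$. □

*Proof of Theorem 4.2.* All applications of Lemma 3.4 have $\log N=O(L)$, and $T=O(L)$. A round therefore solves

$$O(|Q|\delta_1^{-\gamma}L+Tq\delta_2^{-\gamma}L)=O(BL^{\gamma+2})$$

problems. We have $q\le B^*$, so $B\le2B^*$ throughout by Lemma 4.3. The rounds that double $B$ contribute a geometric sum of order $B^*L^{\gamma+2}$.

A nonempty set $U_p$ can lose half of its points at most $\log_2|G|+1$ times. As long as $|Q|$ stays in an interval $(n/2,n]$, each of the other rounds does this to more than $n/8$ of at most $n$ sets. Hence there are $O(\log|G|\cdot\log(2q))=O(L^2)$ such rounds. The last step multiplies the total by at most $2^d$. This proves the bound.

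When the loop ends, let $y\in O_p\cap[0,1]^d$, and round it up to $y^+\in G\cap O_p$. Some patch $p'$ covers $y^+$. Given $\tilde w\in\Lambda$, choose $w\in W$ with $\|w-\tilde w\|_1\le d\tau$, and choose $z\in Z_{p'}\cap h(y^+,w)$. Then

$$\tilde w^Tz\le\tilde w^Ty^++\epsilon+(3d+3)\tau\le\tilde w^Ty+\epsilon+\eta .$$

By (2.1), $y+(\epsilon+\eta)e\in I_{p'}$. Lemma 2.1 completes the proof. □

## 5 Lower bounds

An *$\epsilon$-algorithm* is a possibly randomized algorithm that stops only when $\operatorname{gap}(I,O)\le\epsilon$. We compare it with $\mathrm{OPT}(0)$, so the competitor has to certify the front exactly. Each proof uses a random instance, and a fixed hard instance follows by averaging.

In all instances, the sets $Y_p$ are polytopes and the solver returns the lexicographically smallest minimizer. Every vertex of $P_p$ is then the unique solution of some weighted sum problem. Any polytopes $Y_p\subset[0,1]^d$ come from a MOMIC problem: take $\mathcal X_C=\prod_pY_p$, let $\mathcal X_I$ be the unit vectors of $\mathbb Z^q$, and put $f_i(x,\xi)=\max_p(x_i^p-1+\xi_p)$.

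The bounds carry over to larger $d$ by adding objectives that are identically zero. This gives the algorithm no information and adds $O(q)$ to $\mathrm{OPT}(0)$.

### Bicriteria problems

We use the nested interval argument for one-dimensional convex minimization (Nemirovski and Yudin, 1983).

**Theorem 5.1.** *Let $d=2$, $q\ge3$, $0<\epsilon\le24^{-2}$ and $T=\lfloor\log_{24}(1/\epsilon)\rfloor-1$. For every $\epsilon$-algorithm there is an instance with $\mathrm{OPT}(0)\le3q$ on which it solves more than $(q-2)T/4$ problems with probability at least $1/2$.*

*Proof.* Let $Y_1=\{(0,\frac12)\}$ and $Y_2=\{(\frac12,0)\}$. The other patches are independent copies of the following random patch.

Put $r_t=4^{-t}/2$, $\alpha_t=6^{-t}/2$, $m_0=1/2$ and $m_{t+1}=m_t\pm r_t/2$, with $T$ independent fair signs. The intervals $J_t=[m_t-r_t,m_t+r_t]$ are nested, and the two choices of $J_{t+1}$ are disjoint. Define

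$$g_t(\lambda)=\alpha_t\big(|\lambda-m_t|-\tfrac23r_t\big),\qquad g=\max\{0,g_0,\dots,g_T\}.$$

Then $\frac12-g$ is a minimum of $2T+3$ affine functions $a$, each with values in $[0,1]$ on $[0,1]$. Let the patch be the convex hull of the points $(a(1),a(0))$. Its optimal value for the weight $w(\lambda)$ is $\frac12-g(\lambda)$.

We have $|m_{t'}-m_t|\le\frac23r_t$ for $t'\geq t$, so $g(m_T)=0$. The weight $w(m_T)$ yields the inequality $w(m_T)^Ty\ge\frac12$. Together with $y\ge0$, it implies $y\in P_1\cup P_2$. Hence $\mathrm{OPT}(0)\le3q$.

For $\lambda\notin J_t$ and $t'>t$,

$$g_{t'}(\lambda)\le\tfrac5{18}\alpha_t|\lambda-m_t|<\tfrac13\alpha_t|\lambda-m_t|\le g_t(\lambda).$$

So the answer for such a $\lambda$ depends only on the first $t$ signs. Also $g(\lambda)\ge24^{-T}/12\ge2\epsilon$ outside $J_T$.

The point $y=(\frac12-2\epsilon)e$ satisfies $y+\epsilon e\notin\bigcup_pP_p$, so it must be removed from every $O_p$. On a random patch this requires a parameter with $g(\lambda)<2\epsilon$, and hence $\lambda\in J_T$.

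For each problem, reveal the signs of its patch in order, until $\lambda$ lies outside the last known interval or all signs are known. If $t$ signs are known, then $\lambda\in J_{t+i}$ with probability at most $2^{-i}$. Thus each problem reveals at most two new signs in expectation. The algorithm can stop only after all $(q-2)T$ signs are revealed. Markov's inequality gives the claim. □

### Tricriteria problems

**Theorem 5.2.** *Let $d=3$, $3\le n\le q/3$ and $0<\epsilon\le1/(20n^2)$. For every $\epsilon$-algorithm there is an instance on which it solves more than $qn/48$ problems with probability at least $3/4$. This instance has a $0$-certificate with $F\le4q$ and $V\le12n$, and $\mathrm{OPT}(0)\le8q$.*

For $n=\lfloor q/3\rfloor$, the ratio to $\mathrm{OPT}(0)$ is $\Omega(q)$.

*Proof.* All patches lie in the triangle $\Delta=\{y\ge0:e^Ty=1\}$. Let $u_1,v_1,\dots,u_n,v_n$ be the consecutive vertices of a regular $2n$-gon in $\Delta$ with centre $e/3$ and circumradius $1/4$. For each of its $2n$ edges, one patch is the closed part of $\Delta$ beyond the line through that edge.

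There remain $q'=q-2n\ge q/3$ patches. Choose $\pi(1),\dots,\pi(n)$ independently and uniformly among them, and let

$$Y_p=\operatorname{conv}\big(\{u_1,\dots,u_n\}\cup\{v_i:\pi(i)=p\}\big).$$

The unit weights and $e/3$ give $O_p\subset\Delta+\mathbb R^3_\ge$ for every patch. To cover $\Delta$, take the at most $8n$ vertices of the edge patches, all $u_i$ in one of the remaining patches, and $u_i,v_i,u_{i+1}$ in patch $\pi(i)$. This proves the statements on $F$, $V$ and $\mathrm{OPT}(0)$.

Let $c_i$ be the centroid of the triangle $u_iv_iu_{i+1}$. Its distance from each side is at least $\frac1{12}(1-\cos(\pi/n))\ge1/(6n^2)$. Since $c_i\in O$, the algorithm can stop only if some $\operatorname{conv}Z_p$ contains a point $z\le c_i+\epsilon e$. As $e^Tz=e^Tc_i$, we have $\|z-c_i\|_2\le3\epsilon$. So $z$ is in the interior of that triangle. The solver returns only vertices, and therefore it must have returned $v_i$.

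Consider a problem $(p,w)$ on one of the $q'$ patches. Order the vertices of the $2n$-gon by their weighted sum, and break ties lexicographically. If the first vertex is some $u_i$, it is the answer. If it is $v_i$, the answer is $v_i$ when $\pi(i)=p$, and the better of $u_i,u_{i+1}$ otherwise. Each problem thus makes at most one guess of the form "$\pi(i)=p$".

Fix the random choices of the algorithm and all $\pi(i')$ with $i'\ne i$. The probability that one of the first $q'/8$ guesses for $i$ is correct is at most $1/8$. If the algorithm stops within $nq'/16$ problems, this event occurs for at least $n/2$ indices. By Markov's inequality, that has probability at most $1/4$. □

### Problems with five and more criteria

In the last construction, one patch is completely dominated by the others, and the difficulty is to prove this. We use a grid of points and hyperplanes like the planar one of Elekes (2002). Incidences are turned into halfspace containments by squaring, following Erickson (1996).

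**Theorem 5.3.** *Let $j\ge1$, $d=j(2j+3)$ and $q=2j+1$. There is a constant $C=C(j)$ such that the following holds for all $n\ge C$ and $0<\epsilon\le n^{-C}$. For every $\epsilon$-algorithm there is an instance with $\mathrm{OPT}(0)\le Cn^2\ln n$ on which it solves at least $n^{j+2}/(C\ln n)$ problems with probability at least $2/3$.*

For $j=1$ we have $d=5$ and $q=3$, and the exponent $3/2$ matches Theorem 4.2.

*Proof.* **The grid.** Put $m=2j$, $K=n^{j-1}$ and $\Gamma=\{1,\dots,n\}^{m-1}\times\{1,\dots,n^2\}$. Let $\mathcal L$ be the set of functions

$$\ell(s)=s_m-\sum_{i<m}a_is_i-b,\qquad a\in\{1,\dots,n\}^{m-1},\ b\in\mathbb Z,$$

that have a zero in $\Gamma$. Then $|\Gamma|=n^{m+1}$ and $|\mathcal L|\le mn^{m+1}$. Each $g\in\Gamma$ is a zero of exactly $n^{m-1}$ functions, and each function has at most $n^{m-1}$ zeros in $\Gamma$.

Any $K+1$ functions have at most $K$ common zeros in $\Gamma$. To see this, note that an affine subspace of dimension $r$ contains at most $n^r$ points of $\{1,\dots,n\}^{m-1}$. If the functions have a common zero, their vectors $a$ are distinct, so they span an affine subspace of dimension at least $j$. Subtracting the equations confines $(s_1,\dots,s_{m-1})$ to an affine subspace of dimension at most $m-1-j=j-1$. These coordinates determine $s_m$.

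Declare each $\ell\in\mathcal L$ *secret*, independently, with probability $\rho=(m+2)n^{1-m}\ln n$. For large $n$ we have $\rho K\le1/2$.

**The constraints.** There are $m(m+3)/2=d$ nonconstant monomials of degree at most two in $s_1,\dots,s_m$. Use them to index the coordinates of $u\in\mathbb R^d$. For a polynomial $R$ of degree at most two, let $R[u]$ be the affine function of $u$ obtained by replacing each such monomial by its coordinate. Let $v(g)$ be the vector of monomial values at $g$, so that $R[v(g)]=R(g)$.

Put $\theta=1/(K+1)$ and $\kappa=\theta/(mn)^2$. We number the patches from $0$ to $m$. For $1\le i\le m$, let $C_i$ be the polyhedron

$$(s_i-t)^2[u]\ge\kappa\quad\text{for all values }t\text{ of the }i\text{-th coordinate on }\Gamma .$$

Let $C_0$ be the polyhedron

$$\begin{aligned}(s_i\pm s_{i'}-t)^2[u]&\ge0&&\text{for }i<i',\ t\in\mathbb Z,\ |t|\le2n^2,&&(5.1)\\ \textstyle\sum_{\ell\in S}\ell^2[u]&\ge1&&\text{for }S\subset\mathcal L,\ |S|=K+1,&&(5.2)\\ \ell^2[u]&\ge\theta&&\text{for all secret }\ell.&&(5.3)\end{aligned}$$

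**The objective space.** Let $r\in\mathbb R^d$ have the entry $1$ at the monomials $s_i^2$ and $0$ elsewhere. For each square above, the linear part of the associated affine function is at least $1$ at $r$ and has coefficients of size $O(n^4)$. For large $n$, it is therefore at least $1/2$ at each of the vectors $b_i=r+n^{-5}e_i$, where $e_1,\dots,e_d$ are the unit vectors. These vectors form a basis, with determinant $n^{-5(d-1)}(m+n^{-5})$.

Introduce coordinates $y$ by $u=D\sum_i(y_i-\frac12)b_i$. For a sufficiently large $D=n^{O(1)}$, each $v(g)$ has coordinates $y_g\in[0,1]^d$, and $y=e$ satisfies all the constraints. In these coordinates every constraint has positive coefficients of size $n^{O(1)}$. We define $Y_p=C_p\cap[0,1]^d$. Then $P_p\subset C_p$.

**A small certificate.** With probability at least $1-|\Gamma|e^{-\rho n^{m-1}}=1-1/n$, every $g\in\Gamma$ is a zero of a secret function. The expected number of secret functions is $O(n^2\ln n)$. Hence, with probability at least $3/4$, the first property holds and there are $O(n^2\ln n)$ secret functions. Call this event $\mathcal E$, and assume that it occurs.

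For $i\ge1$, the constraints of $C_i$ involve only two coordinates of $u$. So $C_i$ has $O(n^2)$ faces and $Y_i$ has $O(n^2)$ vertices. Thus $O(n^2)$ problems give $I_i=P_i$ and $O_i\subset C_i$. On patch 0, solve the weights of the constraints (5.1) and (5.3). Also solve all unit weights.

Suppose that some $u\in O_0$ lies in none of $C_1,\dots,C_m$. Then there is a $g\in\Gamma$ such that the functions $x_i=s_i-g_i$ satisfy $x_i^2[u]<\kappa$ for all $i$. By (5.1), $(x_i\pm x_{i'})^2[u]\ge0$, and so $|(x_ix_{i'})[u]|<\kappa$ for $i\ne i'$. A secret function with the zero $g$ has the form $\ell=x_m-\sum_{i<m}a_ix_i$. Hence

$$\ell^2[u]<\kappa\Big(1+\sum_{i<m}a_i\Big)^2\le\theta ,$$

which contradicts (5.3). Therefore $O\cap[0,1]^d\subset I$, and Lemma 2.1 gives $\mathrm{OPT}(0)=O(n^2\ln n)$.

**What an algorithm must do.** We no longer assume $\mathcal E$. Each $y_g$ violates a constraint of each $C_i$, $i\ge1$, by $\kappa$. It also violates a constraint (5.2) by $1$, because $g$ is a zero of more than $K$ functions. If $C$ is large enough, these violations persist at $y_g+\epsilon e$. Then $y_g+\epsilon e\notin I$, so every $y_g$ must be removed from $O_0$.

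Only the answers on patch 0 depend on the secret functions. We compute such an answer as follows.

1. Find the lexicographically smallest minimizer $z$ subject to the cube, (5.1), (5.2) and the constraints (5.3) discovered so far.
2. By (5.2), at most $K$ functions satisfy $\ell^2[z]<\theta$. Reveal whether they are secret.
3. If none is secret, $z$ lies in $Y_0$ and is the correct answer. Otherwise a new secret function has been discovered, and we return to step 1.

Run the algorithm for at most $M$ problems, and let $\Sigma$ be the number of secret functions discovered. At most $K(M+\Sigma)$ functions are revealed. Each newly revealed function is secret with probability $\rho$, independently of the past. Hence $\mathbb E\Sigma\le\rho K(M+\mathbb E\Sigma)$, and so $\mathbb E\Sigma\le2\rho KM$.

By linear programming duality and Carathéodory's theorem, the inequality produced by an answer is implied by at most $d$ constraints of the last linear program solved for it. A point $y_g$ that it removes violates one of these constraints. No $y_g$ violates the cube or (5.1). A constraint (5.2) is violated only by the at most $K$ common zeros of its functions, because their values on $\Gamma$ are integers. A discovered constraint (5.3) is violated by at most $n^{m-1}$ points. The expected number of removed points $y_g$ is therefore at most

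$$dKM+n^{m-1}\,\mathbb E\Sigma\le KM\big(d+2(m+2)\ln n\big).$$

For $M=\lfloor n^{j+2}/(4d+8(m+2)\ln n)\rfloor$, this is at most $|\Gamma|/4$. So the algorithm stops within $M$ problems with probability at most $1/4$. Conditional on $\mathcal E$, this probability is at most $1/3$. □

## 6 Conclusion

We compared patch approximation algorithms with the smallest set of weighted sum problems that certifies the same instance. With two objectives and at least three patches, not knowing the dominated parts costs a factor $\Theta(\log(1/\epsilon))$, and a simple bisection algorithm attains it. With three objectives and small errors, the worst-case factor is $q$, up to logarithms and an additive slack $\eta$ in the error. With five objectives, three patches already force a polynomial loss, and its exponent is $3/2$. In every fixed dimension, the effort is polynomial in the size of the certificate and in $\log(1/\eta)$.

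We have not determined the exact exponent for $d=4$ or $d\ge6$, nor the joint dependence on $q$ and $\mathrm{OPT}$ for $d\ge4$. Algorithm 2 works on fine grids, so it bounds the number of solver calls but is not a practical method as it stands. A practical rule for choosing weights with the same guarantee would be useful, especially for three objectives.
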